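# A Tight Lower Bound for Soft-Label Training in Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal, Lin and Srikant (2024) showed that a two-layer ReLU student reaches classification error $\epsilon$ with $\tilde O(1/(\gamma^2\epsilon))$ neurons when trained on the soft labels of a kernel teacher with margin $\gamma$. Their bound for hard labels is worse in $\gamma$, but polylogarithmic in $1/\epsilon$. We ask whether the factor $1/\epsilon$ is a real cost of soft labels, and prove that it is. On a dataset drawn from two concentric spheres, every near-minimizer of the distillation risk needs $\Omega(1/(\gamma^2\epsilon))$ neurons to reach error $\epsilon$. This holds for every teacher with margin $\gamma$ and for students with arbitrary weights and polynomially bounded outputs. It is tight up to a constant factor, and it also holds for projected gradient descent. Thus, at a fixed margin, hard labels succeed with $O(\ln^2(1/\epsilon))$ neurons, while soft labels from a teacher that makes no mistakes need $\Omega(1/\epsilon)$. Finally, if the student is not penalized for being more confident than the teacher, the requirement drops to $O(\gamma^{-2}\ln(1/\epsilon))$, which is optimal on this dataset.

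**Keywords:** Knowledge Distillation, Width Lower Bounds, Ridge Functions, Projected Gradient Descent

## 1 Introduction

In knowledge distillation, a small student is fitted to the probabilities predicted by a large teacher (Hinton et al., 2015). A basic question is how the choice of labels affects the number of neurons that the student needs. Mandal, Lin and Srikant (2024) studied it for two-layer ReLU networks trained by projected gradient descent (PGD), on data with neural tangent kernel margin $\gamma$. Up to logarithms of the sample size, their sufficient widths for error $\epsilon$ are

$$\frac{1}{\gamma^2\epsilon}\quad\text{(soft labels)},\qquad \frac{\ln^2(1/\epsilon)}{\gamma^4}\quad\text{(hard labels)}.$$

They concentrate on small margins, where the first bound is better. We consider small errors, where it is much worse. One might expect this to be slack in the analysis, since the teacher is always right and its labels determine the hard labels. We show that the loss comes from the distillation objective itself.

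Our contributions are the following.

1. We construct a dataset on which minimizing the distillation risk requires $\Theta(1/(\gamma^2\epsilon))$ neurons (Theorem 2 and Corollary 3). Neither a different teacher nor a better optimizer helps. Lowering the temperature removes the polynomial dependence on $1/\epsilon$ only when the labels become nearly hard.
2. We prove the same lower bound for the PGD algorithm of Mandal et al. (Theorem 4). Their soft-label bound is therefore tight in both parameters. Hard labels need fewer neurons on our dataset whenever $\epsilon\ln^2(1/\epsilon)\ll\gamma^2$.
3. We trace the cost to the penalty on overconfidence. Without that penalty, PGD attains the smallest width at which any accurate student exists on our dataset, up to a constant factor (Proposition 7).

### 1.1 Related Work

The kernel margin condition and the descent argument that we use are taken from Ji and Telgarsky (2020). Munteanu et al. (2022) obtain width $O(\gamma^{-2}\ln n)$ with hard labels under a different scaling of the network. They also give a dataset on which every accurate network has $\Omega(1/\gamma)$ neurons. Sarkar and Deka (2026) relate the width of a student to the number of teacher features that it can store. These lower bounds concern what a network can represent. In our example, a very narrow network can represent an accurate classifier, and hard-label training finds one.

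Distillation is known empirically to suffer when the student is much smaller than the teacher (Cho and Hariharan, 2019). Lukasik et al. (2021) observe that it can harm rare classes, and attribute this to amplified teacher errors. Our result gives a mechanism that requires no teacher errors. Limiting imitation once the student surpasses the teacher is also an existing idea; see Chen et al. (2017) and Yuan and Tao (2026).

Our main tool is an inequality for sums of ridge functions. Its algebraic step bounds a trace by a rank and a Frobenius norm, and is a case of the variant of Schur's product theorem due to Vybíral (2020). The preprint arXiv:2612.41251 uses a trace and rank argument for ridge sums to prove depth separations. Bortolotto et al. (2026) compare the Hermite projections of radial and ridge functions.

We know of no earlier result showing that the soft labels of a correct teacher force a larger width than hard labels.

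## 2 Preliminary Observations

We begin with an informal calculation. Consider two concentric spheres in high dimension whose radii differ by about $\gamma$. The inner sphere is the positive class and carries mass about $\epsilon$. An infinitely wide teacher measures the radius almost exactly, so its logit is nearly constant on each sphere.

A student with $m$ neurons sees only $m$ projections of the input, so its estimate of the radius has noise of order $1/\sqrt m$. If its mean logits on the two spheres differ by $\Delta$, we expect its logit to fluctuate by $\Delta/(\gamma\sqrt m)$ on the outer sphere. Its distillation risk is then roughly

$$\frac{\Delta^2}{\gamma^2m}+\epsilon(\gamma-\Delta)^2 .$$

When $\gamma^2\epsilon m\ll1$, the minimizer has $\Delta\ll\gamma$, and the student gives up the rare class. The work below shows that no cancellation among the neurons can remove this noise.

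## 3 Theoretical Results

We first fix the model. We then state the lower bounds, compare them with hard-label training, and sketch the main proof. Complete proofs are in the appendices.

### 3.1 Model and Assumptions

The dataset is $\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{-1,1\}$. A *student* of even width $m$ is a function

$$f(x;W)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(W_j^\top x),\qquad \sigma(t)=\max(t,0),\quad a_j=-a_{j+m/2}\in\{-1,1\}.$$

Its classification error is $R(f)=\frac1n\sum_i\mathbf 1(y_if(x_i)\le0)$.

**Assumption 1.** There is a map $v:\mathbb R^d\to\mathbb R^d$ with $\|v(w)\|\le1$ for all $w$, whose logits
$$z_i=\mathbb E_{w\sim\mathcal N(0,I)}\big[\mathbf 1(w^\top x_i>0)\,v(w)^\top x_i\big]$$
satisfy $y_iz_i\ge\gamma$ for all $i$. We call any such $v$ a *$\gamma$-teacher*.

Let $\mu(t)=1/(1+e^{-t})$ and $\ell(z,f)=\mathrm{KL}\big(\mathrm{Ber}(\mu(z))\,\|\,\mathrm{Ber}(\mu(f))\big)$. The distillation risk at temperature $\tau$ is

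$$R^{KL}_\tau(f)=\frac1n\sum_{i=1}^n\ell(z_i/\tau,f(x_i)).$$

Mandal et al. take $\tau=1$. Hard-label training uses the loss $\ln(1+e^{-y_if(x_i)})$.

PGD starts from $W_j(0)=W_{j+m/2}(0)\sim\mathcal N(0,I)$, drawn independently for $j\le m/2$. It takes gradient steps of size $\eta$, each followed by projection onto

$$S_B=\{W:\|W_j-W_j(0)\|\le B/\sqrt m\ \text{ for all } j\}.$$

To cover other training methods, fix any $A\ge1$ and set $M=(\gamma\epsilon)^{-A}$. Let $\mathcal F_m$ be the set of all width-$m$ students with $|f|\le M$ on the unit ball. The weights are otherwise unrestricted, and $\mathcal F_m$ contains the students in $S_B$ for every $B\le M$. We call $f\in\mathcal F_m$ *$\alpha$-optimal* if

$$R^{KL}_\tau(f)\le(1+\alpha)\inf_{\mathcal F_m}R^{KL}_\tau .$$

The letters $c$ and $C$ denote small and large positive constants that depend at most on $A$ and may change between occurrences.

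### 3.2 Neuron Requirement for Soft-label Training

**Theorem 2.** For all $\gamma,\epsilon\in(0,c]$ there is a dataset $\mathcal D_{\gamma,\epsilon}$ satisfying Assumption 1, with $\frac13\le\|x_i\|\le1$ and with $n$ and $d$ polynomial in $1/(\gamma\epsilon)$. Its fraction of positive points lies in $[2\epsilon,3\epsilon]$, and it has the following property.

Take any $\gamma$-teacher, any width $m$, any $\alpha\in[0,1]$ and any $\tau\in[1,M]$. If $\epsilon\le\gamma$, any $\tau\in(0,M]$ is allowed. Then every $\alpha$-optimal student classifies correctly at most a fraction

$$Ce^{C\gamma/\tau}\Big(\alpha+\sqrt\epsilon+\sqrt{\gamma^2\epsilon m}\Big)\tag{1}$$

of the positive points.

This determines the neuron requirement up to a constant factor.

**Corollary 3.** Let $\tau\ge\gamma$ be a temperature allowed in Theorem 2. If $m\le c/(\gamma^2\epsilon)$, then every $c$-optimal student on $\mathcal D_{\gamma,\epsilon}$ has $R(f)>\epsilon$. If $m\ge5/(\gamma^2\epsilon)$, then every $1$-optimal student, on any dataset satisfying Assumption 1, has $R(f)\le\epsilon$.

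The bound (1) also limits the benefit of sharpening the teacher. Suppose that $\epsilon\le\gamma$ and $m\le\gamma^{-2}\epsilon^{-1/2}$. Then a $\sqrt\epsilon$-optimal student can reach error $\epsilon$ only if $\gamma/\tau\ge c\ln(1/\epsilon)$. In that case every soft label is within $\epsilon^c$ of a hard label.

PGD need not find a near-minimizer, so it requires a separate argument.

**Theorem 4.** On $\mathcal D_{\gamma,\epsilon}$, take any $\gamma$-teacher and any $m\le c/(\gamma^2\epsilon)$, and run PGD on $R^{KL}_1$ with $B=1$. With probability at least $1-Ce^{-c/\gamma^2}$ over the initialization, for all $\eta\in(0,1]$ and all $T\ge1/(\eta\epsilon)$,

$$\frac1T\sum_{t<T}R\big(f(\cdot\,;W(t))\big)>\epsilon .$$

This includes the choice $\eta=\gamma^2\epsilon/3$ and $T\ge9/(\gamma^4\epsilon^2)$ from Mandal et al.

#### 3.2.1 Comparison with Hard-label Training

The next proposition restates the two upper bounds of Mandal et al. in expectation, which removes their dependence on $n$. We include a short proof for completeness.

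**Proposition 5.** Suppose that Assumption 1 holds, $\epsilon\le\frac12$ and $\eta\le1$. The expected time-averaged classification error of PGD is at most $\epsilon$ in both of the following settings.

(a) Soft labels with $\tau=1$, $B=1$, $\eta T\ge20/(\gamma^2\epsilon)$ and $m\ge C/(\gamma^2\epsilon)$.

(b) Hard labels with $B=\frac2\gamma\ln\frac{16}\epsilon$, $\eta T\ge8B^2/\epsilon$ and $m\ge C\gamma^{-4}\ln^2(1/\epsilon)$.

**Comparing the neuron requirements.** On $\mathcal D_{\gamma,\epsilon}$, the required widths are

$$\Theta\Big(\frac1{\gamma^2\epsilon}\Big)\quad\text{(soft labels)},\qquad O\Big(\frac{\ln^2(1/\epsilon)}{\gamma^4}\Big)\quad\text{(hard labels)}.$$

For fixed $\gamma$, the first is exponential in the square root of the second.

### 3.3 Proof Sketch of Theorem 2

**Every teacher is flat.** The classes are Gaussian clouds with variances in the ratio $1-\kappa$, where $\kappa=\Theta(\gamma)$. In high dimension, the off-diagonal entries of the kernel matrix depend essentially only on the classes of the two points. This forces the logits of every teacher to be nearly constant on each class.

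**A good imitator is flat on the common class.** A constant student has risk $O(\epsilon\gamma^2/\tau^2)$. A near-minimizer must therefore be close to a constant on the common class.

**Flatness transfers to the rare class.** This step uses the following inequality, which holds for any weights and any activation functions. Let $\Pi_k$ be the projection onto Hermite polynomials of degree $k$, and let $\|\cdot\|_p$ be the Gaussian $L^p$ norm.

**Lemma 6.** Let $g\sim\mathcal N(0,I_N)$ and $\varphi(g)=\sum_{j=1}^mh_j(u_j^\top g)$, where $\|u_j\|=1$ and $h_j\in L^2(\mathcal N(0,1))$. For $\kappa\in(0,1)$ and $\rho=\sqrt{1-\kappa}$,

$$|\mathbb E\varphi(\rho g)-\mathbb E\varphi(g)|\le\sqrt m\sum_{l\ge1}\kappa^l\|\Pi_{2l}\varphi\|_2.\tag{2}$$

Moreover,

$$\big(\mathbb E\varphi(\rho g)-\mathbb E\varphi(g)\big)^2\le m\Big(\frac1{\sqrt{1-\kappa^2}}-1\Big)\operatorname{Var}\varphi(g),\tag{3}$$

and the constant in (3) is attained for every $m\le N$.

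The KL loss grows only linearly in the logit, so it does not control the variance in (3). We therefore combine (2) with hypercontractivity. The conclusion is that the student's logit on the rare class stays near its negative value on the common class.

## 4 More Results: One-Sided Distillation

Define the one-sided loss

$$\ell_i^+(f)=\ell(z_i,f)\,\mathbf 1(y_if<y_iz_i).$$

It vanishes when the student is correct and at least as confident as the teacher. Otherwise it equals the usual loss.

**Proposition 7.**

(a) Suppose that Assumption 1 holds and $\epsilon\le\frac12$. Run PGD on the one-sided loss with $B=2$, $\eta\le1$ and $\eta T\ge80/(\gamma^2\epsilon)$. If $m\ge C\gamma^{-2}\ln(1/\epsilon)$, then the expected time-averaged classification error is at most $\epsilon$.

(b) On $\mathcal D_{\gamma,\epsilon}$, every student with $R(f)\le\epsilon$ has $m\ge c\gamma^{-2}\ln(1/\epsilon)$.

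Part (a) is a small modification of the argument of Mandal et al. Together with Theorem 4, it shows that the penalty on overconfidence accounts for the whole gap between $\ln(1/\epsilon)$ and $1/\epsilon$.

## 5 Conclusions

The worst-case width for soft-label training from a kernel teacher is $\Theta(1/(\gamma^2\epsilon))$. When $\epsilon$ is small, this can far exceed the width needed with hard labels, even if the teacher is always correct and the optimization is exact.

Our construction uses a dimension polynomial in $1/(\gamma\epsilon)$, and we have not optimized the exponents or constants. We do not determine the requirement in fixed dimension, for deeper students, or without the polynomial cap on the outputs.

## References

- P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- C. Bortolotto, F. Ganacim and R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.
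- G. Chen, W. Choi, X. Yu, T. Han and M. Chandraker. Learning efficient object detection models with knowledge distillation. *NeurIPS*, 2017.
- J. H. Cho and B. Hariharan. On the efficacy of knowledge distillation. *ICCV*, 2019.
- *Depth separation and sharp approximation bounds under product distributions.* arXiv:2612.41251.
- G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
- M. Lukasik, S. Bhojanapalli, A. K. Menon and S. Kumar. Teacher's pet: understanding and mitigating biases in distillation. arXiv:2106.10494, 2021.
- S. Mandal, X. Lin and R. Srikant. A theoretical analysis of soft-label vs hard-label training in neural networks. arXiv:2412.09579, 2024.
- A. Munteanu, S. Omlor, Z. Song and D. P. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. *ICML*, 2022.
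- E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.
- N. Sarkar and D. J. Deka. Geometric limits of knowledge distillation: a minimum-width theorem via superposition theory. arXiv:2604.04037, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- J. Vybíral. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 2020.
- Q. Yuan and W. Tao. Learning beyond full imitation: task-preserving knowledge distillation. arXiv:2609.39338, 2026.

## Appendix A. Proof of Theorem 2

With $\psi(t)=\ln(1+e^t)$, we have $\ell(z,f)=\psi(f)-\psi(z)-\mu(z)(f-z)$. Pinsker's inequality, convexity, and the bounds $e^{-|t|}/4\le\psi''(t)\le1/4$ give

$$2(\mu(f)-\mu(z))^2\le\ell(z,f)\le\tfrac18(f-z)^2,\qquad \ell(z,f)\ge ce^{-|z|}\min\{(f-z)^2,|f-z|\}.\tag{4}$$

By the first inequality, for $y\in\{-1,1\}$ and $0<L\le1$,

$$yz\ge L\ \text{ and }\ yf\le0\quad\Longrightarrow\quad\ell(z,f)\ge L^2/10.\tag{5}$$

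### A.1 Proof of Lemma 6

Let $H_k$ be the orthonormal Hermite polynomials, and let $G\sim\mathcal N(0,1)$. The density $\lambda_\rho$ of $\rho G$ relative to $G$ is bounded, and its Hermite coefficients are $e_k=\mathbb EH_k(\rho G)$. Expanding the identity $\mathbb Ee^{t\rho G-t^2/2}=e^{-\kappa t^2/2}$ shows that $e_k=0$ for odd $k$, and that

$$e_{2l}^2=\kappa^{2l}4^{-l}\binom{2l}l\le\kappa^{2l},\qquad \|\lambda_\rho\|_2^2=\sum_{l\ge0}e_{2l}^2=(1-\kappa^2)^{-1/2}.\tag{6}$$

Write $h_j=\sum_kh_{j,k}H_k$. Then

$$\mathbb E\varphi(\rho g)-\mathbb E\varphi(g)=\sum_{l\ge1}e_{2l}\sum_jh_{j,2l}.$$

The symmetric matrix $T_l=\sum_jh_{j,2l}\,u_j^{\otimes l}(u_j^{\otimes l})^\top$ has rank at most $m$ and trace $\sum_jh_{j,2l}$. It also satisfies

$$\|T_l\|_F^2=\sum_{j,j'}h_{j,2l}h_{j',2l}(u_j^\top u_{j'})^{2l}=\|\Pi_{2l}\varphi\|_2^2.$$

Cauchy–Schwarz on its nonzero eigenvalues gives $|\sum_jh_{j,2l}|\le\sqrt m\,\|\Pi_{2l}\varphi\|_2$. The difference of the means is therefore at most $\sqrt m\sum_{l\ge1}|e_{2l}|\,\|\Pi_{2l}\varphi\|_2$ in absolute value. With (6), this proves (2), and Cauchy–Schwarz in $l$ proves (3). Equality holds in (3) when the $u_j$ are orthonormal and $h_j=\lambda_\rho$. ∎

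### A.2 The Dataset

Let $s\in(0,\frac18]$ be an absolute constant, to be fixed in Appendix D. Set

$$\kappa=\frac{64\pi\gamma}{s^2},\quad\rho=\sqrt{1-\kappa},\quad\zeta=M^{-24},\quad N=\lceil\zeta^{-3}\rceil,\quad n=N^5.$$

Take $n_+=\lceil2\epsilon n\rceil$ positive points and $n_-=n-n_+$ negative points, and put $q=n_+/n$. The inputs are

$$x_i=\tfrac12\big(s,\ r_ig_i/\sqrt N\big)\in\mathbb R^{1+N},$$

where the $g_i\sim\mathcal N(0,I_N)$ are independent, $r_i=1$ for negative points, and $r_i=\rho$ for positive points. We index the constant coordinate by $0$ and write $\mathbf e_0$ for its unit vector.

Let $P_\pm$ and $\mathbb E_\pm$ denote the law and expectation of each class. Let $\hat{\mathbb E}_\pm$ and $\|\cdot\|_\pm$ denote its empirical mean and empirical $L^2$ norm.

**Lemma 8.** For $\gamma,\epsilon\le c$, some realization $\mathcal D_{\gamma,\epsilon}$ has the following properties.

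(i) For all $i,i'$, we have $|g_i^\top g_{i'}/N-\mathbf 1(i=i')|\le\zeta$. For all $u$, we have $\hat{\mathbb E}_\pm(u^\top g)^2\le2\|u\|^2$.

(ii) In each class, empirical and true probabilities differ by at most $\zeta$ on every set $\{f>t\}$, where $f$ is a student of width at most $M^2$ and $t\in\mathbb R$. The same holds for every intersection of two sets of the form $\{x:w^\top x\in I\}$, with $I$ an interval.

(iii) We have $\frac13\le\|x_i\|\le1$, and Assumption 1 holds.

(iv) For every $\gamma$-teacher, the class means $\bar z_\pm=\hat{\mathbb E}_\pm z$ satisfy $\gamma\le\pm\bar z_\pm\le C\gamma$ and $\|z-\bar z_\pm\|_\pm^2\le C\zeta$.

*Proof.* **(i) and (ii).** Each class has at least $N^4$ points. By Bernstein's inequality, the first claim in (i) fails with probability at most $2n^2e^{-cN\zeta^2}$. The second is the standard bound on a Gaussian sample covariance.

Two-layer ReLU networks with $p$ parameters have VC dimension $O(p\ln p)$ (Bartlett et al., 2019). Both families in (ii) therefore have VC dimension at most $N^2$. For VC dimension $V$ and $n'$ samples, the expected uniform deviation is $O(\sqrt{V/n'})$ (Vershynin, 2018, Chapter 8). Here this is $O(1/N)$. Thus (i) and (ii) hold together with positive probability, and we fix such a realization.

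**(iii).** The norm bounds follow from (i). Put $r_*=1-\kappa/4$ and

$$v(w)=\tfrac12\Big(\operatorname{sign}w_0-\tfrac2\pi\arctan\tfrac s{r_*}\Big)\mathbf e_0.$$

Since $\mathbb E[\operatorname{sign}(w_0)\mathbf 1(w^\top x>0)]=\frac1\pi\arcsin(x_0/\|x\|)$, the logit at $x=\frac12(s,\xi)$ is

$$\frac s{4\pi}\Big(\arctan\frac s{\|\xi\|}-\arctan\frac s{r_*}\Big).$$

By (i), negative points have $\|\xi\|\ge r_*+\kappa/8$, and positive points have $\|\xi\|\le r_*-\kappa/8$. The function $\arctan(s/r)$ is decreasing, with slope at most $-s/2$ on $(0,1]$. The margin is therefore at least $s^2\kappa/(64\pi)=\gamma$.

**(iv).** Let $\phi_i(w)=\mathbf 1(w^\top x_i>0)x_i$. In Gaussian $L^2$, we have $z_i=\langle v,\phi_i\rangle$ and $\|v\|\le1$, while

$$\langle\phi_i,\phi_{i'}\rangle=x_i^\top x_{i'}\Big(\frac14+\frac1{2\pi}\arcsin\frac{x_i^\top x_{i'}}{\|x_i\|\|x_{i'}\|}\Big).$$

For $i\ne i'$, property (i) shows that this is within $C\zeta$ of $\mathcal K(r_i,r_{i'})$, where

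$$\mathcal K(r,r')=\frac{s^2}4\Big(\frac14+\frac1{2\pi}\arcsin\frac{s^2}{\sqrt{(s^2+r^2)(s^2+r'^2)}}\Big).$$

Hence, for every $b\in\mathbb R^n$,

$$\Big(\sum_ib_iz_i\Big)^2\le\sum_{i,i'}b_ib_{i'}\mathcal K(r_i,r_{i'})+C\zeta\|b\|_1^2+C\|b\|_2^2.$$

First take $b_i=(z_i-\bar z_\pm)/n_\pm$ on one class and $b_i=0$ on the other. The double sum vanishes. With $V=\|z-\bar z_\pm\|_\pm^2$, we get $V^2\le C(\zeta+1/n_\pm)V$, so $V\le C\zeta$.

Next take $b_i=\pm1/n_\pm$ according to the class. Since $\mathcal K$ is symmetric and smooth on $[\frac12,1]^2$,

$$(\bar z_+-\bar z_-)^2\le\mathcal K(\rho,\rho)-2\mathcal K(\rho,1)+\mathcal K(1,1)+C\zeta\le C\kappa^2.$$

Together with $\bar z_-\le-\gamma$ and $\bar z_+\ge\gamma$, this proves (iv). ∎

### A.3 Final Steps of the Proof of Theorem 2

Put $L=\gamma/\tau$ and $\theta_\pm=\bar z_\pm/\tau$, so that $L\le\pm\theta_\pm\le CL$. We may assume $L\le\ln(1/\epsilon)$ and $\gamma^2\epsilon m\le1$, since otherwise (1) exceeds one. Then

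$$1/\tau\le M,\qquad m\le M^2,\qquad\epsilon^{3/2}L^2\ge M^{-4}.$$

Write $\Lambda$ for any factor of the form $Ce^{CL}$.

**Step 1: passing to the population.** Define

$$\bar R(f)=(1-q)\,\mathbb E_-\ell(\theta_-,f)+q\,\mathbb E_+\ell(\theta_+,f).$$

We claim that every $f\in\mathcal F_m$ satisfies

$$|R^{KL}_\tau(f)-\bar R(f)|\le CM^2\sqrt\zeta\le C\epsilon^{3/2}L^2.\tag{7}$$

For $|z|,|f|\le M$, we have $|\partial_z\ell|=\mu'(z)|f-z|\le M$. By Lemma 8(iv), replacing each $z_i/\tau$ by its class mean therefore costs at most $CM^2\sqrt\zeta$.

Let $\tilde f$ be $f$ clipped to $[-M,M]$, which equals $f$ on the sample. The function $\ell(\theta_\pm,\cdot)$ is 1-Lipschitz. Integrating Lemma 8(ii) over $t\in[-M,M]$ shows that the empirical and true means of $\ell(\theta_\pm,\tilde f)$ differ by at most $2M\zeta$.

Finally, homogeneity gives $|f(x)|\le M\|x\|$. Hence $\mathbb E_\pm|f-\tilde f|\le M\,\mathbb E_\pm(\|x\|-1)_+\le M\zeta$. This proves (7).

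**Step 2: comparison with a constant.** The student $f_0(x)=(2\theta_-/s)\,\sigma(x_0)$ belongs to $\mathcal F_m$ and equals $\theta_-$ on both classes. Thus $\bar R(f_0)=q\,\ell(\theta_+,\theta_-)\le C\epsilon L^2$. By (7), every $\alpha$-optimal $f$ satisfies

$$\bar R(f)\le q\,\ell(\theta_+,\theta_-)+C(\alpha+\sqrt\epsilon)\epsilon L^2.\tag{8}$$

Let $\varphi=f-\theta_-$. From (4) and (8),

$$\mathbb E_-\min\{\varphi^2,|\varphi|\}\le b,\qquad\text{where } b=\Lambda\epsilon L^2\ge M^{-4}.$$

**Step 3: the mean on the rare class.** View $\varphi$ as a function of $g$ through $x=\frac12(s,g/\sqrt N)$. It is a sum of $m$ ridge functions, and $\mathbb E_+\varphi=\mathbb E\varphi(\rho g)$. Split it into $\varphi_1=\varphi\mathbf 1(|\varphi|\le1)$ and $\varphi_2=\varphi-\varphi_1$. Then

$$\|\varphi_1\|_2\le\sqrt b,\qquad\|\varphi_2\|_1\le b,\qquad\|\varphi_2\|_2\le2M.$$

Set $\lambda=1/(40A)$. Interpolating between $L^1$ and $L^2$ gives

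$$\|\varphi_2\|_{1+\lambda}\le b\,(2M/b)^{2\lambda/(1+\lambda)}\le b\,(2M^5)^{2\lambda}\le2b\,(\gamma\epsilon)^{-1/4}.$$

Gaussian hypercontractivity (Nelson, 1973) implies $\|\Pi_kF\|_2\le\lambda^{-k/2}\|F\|_{1+\lambda}$ for $0<\lambda\le1$. Therefore

$$\|\Pi_{2l}\varphi\|_2\le\sqrt b+2\lambda^{-l}b\,(\gamma\epsilon)^{-1/4}.$$

We have $\kappa\le\lambda/2$ when $\gamma\le c$. Summing the series in (2),

$$|\mathbb E_+\varphi-\mathbb E_-\varphi|\le C\gamma\sqrt m\Big(\sqrt b+b(\gamma\epsilon)^{-1/4}\Big)\le\Lambda L\sqrt{\gamma^2\epsilon m}\,\Big(1+L(\epsilon/\gamma)^{1/4}\Big).$$

The last factor is at most $2$ if $\tau\ge1$, and at most $1+L$ if $\epsilon\le\gamma$. Also, $|\mathbb E_-\varphi|\le\sqrt b+b\le\Lambda L\sqrt\epsilon$. Hence

$$|\mathbb E_+\varphi|\le\Lambda L\Big(\sqrt\epsilon+\sqrt{\gamma^2\epsilon m}\Big).\tag{9}$$

**Step 4: from the mean to the sign.** The formula for $\ell$ gives the identity

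$$\ell(\theta_+,f)=\ell(\theta_+,\theta_-)+\ell(\theta_-,f)-\big(\mu(\theta_+)-\mu(\theta_-)\big)\varphi.$$

Substitute this into (8), drop the nonnegative term for the negative class, and divide by $q$. Using (9),

$$\mathbb E_+\ell(\theta_-,f)\le\Lambda L^2\Big(\alpha+\sqrt\epsilon+\sqrt{\gamma^2\epsilon m}\Big).$$

If $f>0$, then $\varphi>L$, and so $\ell(\theta_-,f)\ge L^2/\Lambda$ by (4). Markov's inequality bounds $P_+(f>0)$ by (1). By Lemma 8(ii), the empirical fraction is larger by at most $\zeta\le\sqrt\epsilon$. ∎

## Appendix B. Proof of Corollary 3

Under the first set of conditions, (1) is at most $0.1$. Hence $R(f)\ge0.9\cdot2\epsilon>\epsilon$.

For the converse, let $k=m/2$, draw independent standard Gaussian vectors $w_1,\dots,w_k$, and set

$$\hat z_i=\frac1k\sum_{j\le k}\mathbf 1(w_j^\top x_i>0)\,v(w_j)^\top x_i.\tag{10}$$

Then $\mathbb E(\hat z_i-z_i)^2\le2/m$. Almost surely, for all sufficiently large $t$, the student

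$$x\mapsto\frac1{k\tau}\sum_{j\le k}\Big[\sigma\big((tw_j+v(w_j))^\top x\big)-\sigma(tw_j^\top x)\Big]$$

equals $\hat z_i/\tau$ at every $x_i$. It is bounded by $1/\tau\le M$ on the unit ball. By (4), $\inf_{\mathcal F_m}R^{KL}_\tau\le1/(4m\tau^2)$. Applying (5) with $L=\gamma/\tau$ shows that every $1$-optimal student has $R(f)\le5/(\gamma^2m)$. ∎

## Appendix C. Proofs of Propositions 5 and 7

### C.1 Convergence of the Surrogate Loss

The two lemmas in this subsection follow Ji and Telgarsky (2020) and Mandal et al. (2024). Define

$$f^W(x;W')=\frac1{\sqrt m}\sum_ja_j\mathbf 1(W_j^\top x>0)\,W_j'^\top x,$$

so that $f^W(x;W)=f(x;W)$.

**Lemma 9.** Let each $\ell_i$ be convex and differentiable, with $(\ell_i')^2\le\ell_i/2$. Run PGD with $\eta\le1$ on $\mathcal R(W)=\frac1n\sum_i\ell_i(f(x_i;W))$. For $\overline W\in S_B$, put $\mathcal R^t(\overline W)=\frac1n\sum_i\ell_i(f^{W(t)}(x_i;\overline W))$. Then

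$$\frac1T\sum_{t<T}\mathcal R(W(t))\le\frac{\|\overline W-W(0)\|_F^2}{\eta T}+\frac2T\sum_{t<T}\mathcal R^t(\overline W).$$

*Proof.* Since $\|\nabla_Wf(x_i;W)\|_F\le1$, we have $\|\nabla\mathcal R\|_F^2\le\mathcal R/2$. Convexity of the $\ell_i$ gives

$$\langle\nabla\mathcal R(W(t)),W(t)-\overline W\rangle\ge\mathcal R(W(t))-\mathcal R^t(\overline W).$$

The projection is nonexpansive, so

$$\|W(t+1)-\overline W\|_F^2\le\|W(t)-\overline W\|_F^2-\eta\,\mathcal R(W(t))+2\eta\,\mathcal R^t(\overline W).$$

Summing over $t$ proves the lemma. ∎

By Pinsker's inequality, the soft, hard and one-sided losses all satisfy the hypothesis of Lemma 9.

**Lemma 10.** Let $\overline W_j=W_j(0)+Ba_jv(W_j(0))/\sqrt m$. There are random variables $E_i\ge0$, depending only on the initialization, such that

$$\sup_{W\in S_B}|f^W(x_i;\overline W)-Bz_i|\le BE_i,\qquad\Pr\big(E_i>2B/\sqrt m+u\big)\le3e^{-mu^2/16}\quad(u\ge0).$$

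*Proof.* Define $\hat z_i$ by (10) with $w_j=W_j(0)$. By the symmetry of the initialization, $f^{W(0)}(x_i;\overline W)=B\hat z_i$.

Let $\nu_i$ be the fraction of neurons with $|W_j(0)^\top x_i|\le B\|x_i\|/\sqrt m$, so that $\mathbb E\nu_i\le B/\sqrt m$. Only these neurons can change their activation on $x_i$ within $S_B$. Each such change alters $f^W(x_i;\overline W)$ by at most $2B/m$. Take $E_i=|\hat z_i-z_i|+2\nu_i$ and apply Hoeffding's inequality to both terms. ∎

If $B\ge1$ and $m\ge64B^2/\gamma^2$, integrating this tail bound gives

$$\mathbb E(E_i-\gamma/2)_+^p\le C\gamma^pe^{-cm\gamma^2}\qquad(p=1,2).\tag{11}$$

### C.2 Final Steps

In the three upper bounds, we apply Lemma 9 with the matrix $\overline W$ of Lemma 10.

**Proposition 5(a).** By (4), the loss of $\overline W$ at $x_i$ is at most $E_i^2/8$, and $\mathbb EE_i^2\le C/m$. By (5), the expected average error is at most

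$$\frac{10}{\gamma^2}\Big(\frac1{\eta T}+\frac Cm\Big)\le\epsilon.$$

**Proposition 5(b).** The logistic loss of $\overline W$ at $x_i$ is at most $e^{-B\gamma/2}+B(E_i-\gamma/2)_+$. By (11), the expected average logistic risk is at most

$$\frac{B^2}{\eta T}+\frac\epsilon8+CB\gamma e^{-cm\gamma^2}\le\frac{3\epsilon}8.$$

The claim follows because a misclassified point has loss at least $\ln2$.

**Proposition 7(a).** With $B=2$, we have $y_iz_i-y_if^W(x_i;\overline W)\le2E_i-\gamma$. The one-sided loss of $\overline W$ at $x_i$ is therefore at most $\frac12(E_i-\gamma/2)_+^2$. By (5) and (11), the expected average error is at most

$$\frac{40}{\gamma^2\eta T}+Ce^{-cm\gamma^2}\le\epsilon.$$

**Proposition 7(b).** We may assume $m\le M^2$. If $R(f)\le\epsilon$, then Lemma 8(ii) gives $P_-(f>0)\le2\epsilon$ and $P_+(f>0)\ge\frac13$. The event $\{f>0\}$ depends on at most $m$ orthogonal Gaussian coordinates. By Cauchy–Schwarz and (6),

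$$\tfrac19\le P_+(f>0)^2\le(1-\kappa^2)^{-m/2}P_-(f>0)\le2\epsilon\,e^{\kappa^2m}.$$

Hence $m\ge\kappa^{-2}\ln(1/(18\epsilon))$. ∎

## Appendix D. Proof of Theorem 4

If $m<\gamma^{-2}$ and $\epsilon\le c$, then every student has error greater than $\epsilon$ by Proposition 7(b). We therefore assume $\gamma^{-2}\le m\le c/(\gamma^2\epsilon)$.

In this appendix, $K$ denotes absolute constants that are **independent of $s$**. We choose $s$ small in terms of $K$, and then $c$ small in terms of $s$.

### D.1 The Initial Features

Let $k=m/2$ and $w_j=W_j(0)=(w_{j0},u_j)$. By Gaussian concentration, the following hold with probability at least $1-Ce^{-cm}$:

- $N/2\le\|u_j\|^2\le2N$ for all $j$;
- the pairwise cosines of $u_1,\dots,u_k$ have absolute value at most $\zeta$;
- $\sum_{j\le k}w_{j0}^2\le m$.

We work on this event. Put

$$\chi_j(x)=\mathbf 1(w_j^\top x>0),\qquad t_j=\frac{sw_{j0}\sqrt N}{\|u_j\|},\qquad\text{so that}\quad\sum_{j\le k}t_j^2\le2s^2m.$$

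Under either class, the variables $w_j^\top x$ for $j\le k$ are jointly Gaussian. Their standard deviations are at least $\frac14$, and their correlations are at most $\zeta$ in absolute value.

Let $\Phi$ be the standard normal distribution function, and write $r_-=1$ and $r_+=\rho$. Then $\mathbb E_\pm\chi_j=\Phi(t_j/r_\pm)$. For distinct $j,j'\le k$, we have $|\operatorname{Cov}(\chi_j,\chi_{j'})|\le\zeta$, because the derivative of a Gaussian quadrant probability with respect to the correlation is the bivariate density.

By Lemma 8(ii), every $h=\sum_{j\le k}b_j\chi_j$ with $|b_j|\le s/m$ therefore satisfies

$$\begin{aligned}\hat{\mathbb E}_\pm h&=\sum_jb_j\Phi(t_j/r_\pm)+O(\zeta),\\ \|h-\hat{\mathbb E}_\pm h\|_\pm^2&=\sum_jb_j^2\,\Phi(t_j/r_\pm)\Phi(-t_j/r_\pm)+O(\zeta).\end{aligned}\tag{12}$$

For $W\in S_1$, the following function has this form:

$$h_W=\frac s{2\sqrt m}\sum_{j\le m}a_j(W_{j0}-w_{j0})\chi_j .$$

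**Lemma 11.** For all $W,W'\in S_1$, we have $\|f^W(\cdot\,;W')-h_{W'}\|_\pm\le Ks^2/\sqrt m$.

*Proof.* Write $\Delta=W-W(0)$, $\Delta'=W'-W(0)$ and $\omega=s/\sqrt m$. Let $\perp$ denote the last $N$ coordinates, and put

$$\delta_j(x)=|\Delta_{j\perp}^\top x_\perp|+|\Delta_{j\perp}'^\top x_\perp|.$$

Lemma 8(i) gives $\|\delta_j\|_\pm\le2/\sqrt{mN}$. By the symmetry of the initialization,

$$f^W(x;W')=\frac1{\sqrt m}\sum_ja_j\chi_j\,\Delta_j'^\top x+\frac1{\sqrt m}\sum_ja_j\big(\mathbf 1(W_j^\top x>0)-\chi_j\big)W_j'^\top x.$$

The first term differs from $h_{W'}$ by at most $m^{-1/2}\sum_j\delta_j$.

A summand in the second term is nonzero only if $|w_j^\top x|\le|\Delta_j^\top x|$, and then $|W_j'^\top x|\le\omega+\delta_j$. If also $\delta_j\le\omega/2$, then $|w_j^\top x|\le\omega$. Each summand is thus bounded by $2\omega\mathbf 1(|w_j^\top x|\le\omega)+3\delta_j$. With $Z=\#\{j\le k:|w_j^\top x|\le\omega\}$, we obtain

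$$\|f^W(\cdot\,;W')-h_{W'}\|_\pm\le\frac{4s}m\|Z\|_\pm+\frac8{\sqrt N}.$$

The individual and pairwise densities of the variables $w_j^\top x$, $j\le k$, are bounded by $K$. By Lemma 8(ii),

$$\|Z\|_\pm^2\le K(k\omega+k^2\omega^2+k^2\zeta)\le Ks^2m,$$

where we used $s\sqrt m\ge s/\gamma\ge1$. Since $8/\sqrt N\le s^2/\sqrt m$, the lemma follows. ∎

### D.2 PGD Attains a Small Distillation Risk

Let $\bar\Phi=\frac1k\sum_{j\le k}\Phi(t_j)$, which is at least $\frac12-2s\ge\frac14$. Choose

$$\overline W_j=W_j(0)+\frac{2a_j\bar z_-}{s\bar\Phi\sqrt m}\,\mathbf e_0.$$

By Lemma 8(iv), $\|\overline W-W(0)\|_F\le C\gamma$, and $\overline W\in S_1$ when $\gamma\le c$. Moreover,

$$h_{\overline W}=\frac{\bar z_-}{k\bar\Phi}\sum_{j\le k}\chi_j.$$

Thus $|h_{\overline W}|\le C\gamma$ everywhere, and (12) gives $\|h_{\overline W}-\bar z_-\|_-^2\le C(\gamma^2/m+\zeta)$. Combining (4) with Lemmas 8(iv), 9 and 11,

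$$\frac1T\sum_{t<T}R^{KL}_1\big(f(\cdot\,;W(t))\big)\le\frac{Ks^4}m+C\Big(\frac{\gamma^2}{\eta T}+\frac{\gamma^2}m+\epsilon\gamma^2+\zeta\Big)\le\frac{Ks^4}m.$$

The last step uses $\eta T\ge1/\epsilon$, $\gamma\le c$ and $\epsilon\gamma^2\le c/m$. By Markov's inequality, at least 90% of the iterates have risk at most $Ks^4/m$, after enlarging $K$.

### D.3 Final Steps of the Proof of Theorem 4

Fix such an iterate $W$, and write $f=f(\cdot\,;W)$ and $h=h_W=\sum_{j\le k}b_j\chi_j$. Since $|f(x_i)|\le1$ and $|z_i|\le1$, the bound (4) gives $\|f-z\|_-\le Ks^2/\sqrt m$. By Lemmas 8(iv) and 11,

$$\|h-\bar z_-\|_-\le Ks^2/\sqrt m.\tag{13}$$

By (12), it follows that $\sum_jb_j^2\Phi(t_j)\Phi(-t_j)\le Ks^4/m$.

Since $1/\rho-1\le\kappa$, we have $|\Phi(t/\rho)-\Phi(t)|\le\kappa|t|\Phi'(t)$. Also,

$$\Phi'(t)=\operatorname{Cov}(G,\mathbf 1(G>-t))\le\sqrt{\Phi(t)\Phi(-t)}.$$

Equation (12) and Cauchy–Schwarz now give

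$$|\hat{\mathbb E}_+h-\hat{\mathbb E}_-h|\le\kappa\Big(\sum_jt_j^2\Big)^{1/2}\frac{Ks^2}{\sqrt m}+K\zeta\le Ks^3\kappa\le Ks\gamma.\tag{14}$$

Because $|b_j|\le s/m$, equation (12) also gives $\|h-\hat{\mathbb E}_+h\|_+\le Ks/\sqrt m$. Combining this with (13), (14), Lemma 11 and $m^{-1/2}\le\gamma$, we get

$$\|f-\bar z_-\|_+\le Ks\gamma.$$

Since $\bar z_-\le-\gamma$, at most a fraction $K^2s^2$ of the positive points have $f>0$. Fix $s$ so that $K^2s^2\le0.1$. The time-averaged error is then at least $0.9\cdot0.9\cdot2\epsilon>\epsilon$. ∎

## Appendix E. Intuition Behind the Larger Neuron Requirement

A student that separates the two spheres by a logit gap of order $\gamma$ has logit noise of order at least $1/\sqrt m$ on the common class. Classification is affected only when this noise exceeds the margin, and for a well-chosen student that happens with probability $e^{-\Omega(\gamma^2m)}$. Distillation charges for the variance of the noise, which costs $1/m$. Ignoring the rare class costs only $\epsilon\gamma^2$. The accurate student becomes the better imitator only when $m$ reaches the order of $1/(\gamma^2\epsilon)$.
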